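# A Characterization of Minimax Layers by Their Universal Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

An Interval Predictor Model (IPM) identified from i.i.d. data has *universal reliability* if its probability of correct prediction has the same distribution under every data generation mechanism with a density. Garatti, Campi and Carè proved this property for minimax layers, the narrowest constant-width bands around a linearly parameterized model that contain the data. We prove a converse. Fix $q\ge2$ regressors that are linearly independent on every set of positive measure, and a sample size $N\ge q+1$. Consider deterministic, permutation-invariant identification rules that are *faithful*: for bounded regressors, the prediction lies in a layer whose width is bounded under bounded noise and vanishes with the noise. No such rule with universal reliability is more reliable than the minimax rule. If it also returns a layer, and either contains the data or attains this bound, then it returns the minimax layer for almost every data-set. No convexity, equivariance or compression property is assumed. We also show that no faithful selection among the minimax layers of several sub-models has universal reliability, unless one sub-model contains all the others.

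**Key words:** Interval prediction, Minimax regression, Distribution-free tolerance regions, Scenario approach, Model selection

## 1 Introduction

An Interval Predictor Model (IPM) associates an interval $I(x)$ with each input $x\in\mathbb R^p$ and predicts that the output $y$ will fall in it. In the identification scheme of [2], the IPM is required to contain $N$ observed input-output pairs and is made as narrow as possible. We adopt the probabilistic setting of [1].

**Assumption 1.** *The observations $z_t=(x_t,y_t)$, $t=1,\dots,N$, are independent. Their common distribution $\mathbb P$ is unknown and has a density on $\mathbb R^{p+1}$.*

The *reliability* of an IPM is $\eta=\mathbb P\{y\in I(x)\}$. For an identified IPM it is a function of the data, hence a random variable. Most guarantees bound its distribution from one side, and may be loose for the $\mathbb P$ at hand.

Garatti, Campi and Carè [1] looked for IPMs whose reliability has a distribution that does not depend on $\mathbb P$ at all. They showed that the minimax layer built on $q$ regressors is one:

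$$\mathbb P^N\{\eta\le v\}=\sum_{i=0}^{q}\binom Ni(1-v)^iv^{N-i},\qquad v\in[0,1].\tag{1}$$

This raises the question of what else is possible. Can a different fitting criterion give a layer that contains the data and has an exact law? Can an exact law be better than (1)? Can it survive a data-driven choice of the regressors?

### 1.1 The result of this paper

We answer these questions for deterministic rules that ignore the order of the data and are *faithful*. Roughly, a rule is faithful if its prediction lies in a bounded-width layer when the noise is bounded, and in a thin layer when the noise is small. We take $q\ge2$, $N\ge q+1$ and any regressors admitted in [1].

* A rule of this kind with universal reliability cannot improve on (1), even if its intervals have variable width (Theorem 1).
* Among rules of this kind that return a layer containing the data, **only the minimax rule has universal reliability**. It is also the only one that returns a layer and has law (1), whether or not the data are required to lie in the layer (Theorem 2). Uniqueness is up to a null set of data-sets.
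* Universal reliability is lost under faithful selection among minimax layers, unless one candidate model contains the others (Theorem 3). For layers containing the data, it is also lost when the parameter is confined to a closed proper subset with nonempty interior (Theorem 4).

The rules are otherwise arbitrary measurable maps, given at a single sample size. In particular, they need not solve an optimization problem. The fact that the layer depends on only $q+1$ observations is the starting point of the analysis in [1]. Here it is part of the conclusion.

### 1.2 Discussion on related literature

Exact laws in scenario theory have been derived from structural hypotheses. Examples are fully supported convex programs [3], empirical costs of min-max programs [4], expected shortfall minimization [5], cascaded removal of constraints [6], and projective boundaries [7]. These results give sufficient conditions, and do not exclude exact laws for other rules.

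The closest converse is due to Robbins [8], who showed that order statistics are essentially the only distribution-free one-sided tolerance limits on the line. Theorem 2 is a counterpart for regression, where the observations have no natural order. Fraser and Guttman [9] gave an analytic condition for a tolerance region to be distribution-free. Our Lemma 1 is a form of that condition, and our task is to determine its solutions among layers. Weaker guarantees are much less restrictive: marginal validity is enjoyed by the whole class of conformal predictors (see [10]), and PAC guarantees do not require compression [11].

The proofs borrow several ideas. Lemma 1 uses the completeness argument of Halmos [12]. Counting subsamples whose solution accommodates the remaining points is standard [1,3,13]. Our iterated limits are a version of the Ramsey-type reduction to order-invariant behavior, used for learning lower bounds in [14]. The minimal non-interpolable sets in Lemma 4 are regression analogues of the hollow stars of [15]. The main new steps are to apply the count to several clusters of observations at once, which gives a polynomial identity, and to recover the fitted layer from that identity.

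### 1.3 Structure of the paper

Section 2 defines the identification rules under study. Section 3 states the results and shows the role of each hypothesis. Section 4 concludes, and Appendix A contains the proofs.

## 2 Layer IPMs

Let $f:\mathbb R^p\to\mathbb R^q$ be a Borel vector of regressor functions. **Throughout, $q\ge2$, $N\ge q+1$, and the following condition from [1] holds.**

**Condition 1.** *For every $\theta\ne0$, the set $\{x:f(x)^T\theta=0\}$ has zero Lebesgue measure.*

Linearly independent real-analytic regressors satisfy this condition. The *layer* with parameter $\theta\in\mathbb R^q$ and half-width $h\ge0$ is

$$L(\theta,h)=\{(x,y):|y-f(x)^T\theta|\le h\}.$$

A point is *strictly inside*, *on the boundary of*, or *outside* the layer according as $|y-f(x)^T\theta|$ is less than, equal to, or greater than $h$. We call $L(\theta,0)$ the *graph* of $\theta$. The *minimax layer* $L^*(T)$ of a finite set $T$ is the narrowest layer containing $T$, and its half-width is $h^*(T)$.

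### 2.1 Identification rules

A *rule* maps each data-set $D=(z_1,\dots,z_N)$ to a set $S(D)\subseteq\mathbb R^{p+1}$, whose section at $x$ is the prediction $I(x)$. We require that $\{(D,z):z\in S(D)\}$ be Borel and that $S(D)$ be invariant under permutations of $D$. A *layer rule* has $S(D)=L(\theta(D),h(D))$ for Borel, permutation-invariant functions $\theta$ and $h$.

A rule is *consistent* if $D\subseteq S(D)$ for almost every $D$. It is *universal* if the distribution of $\eta=\mathbb P(S(D))$ is the same for all $\mathbb P$ in Assumption 1.

**Definition 1 (faithful rule).** *Let $\Theta\subseteq\mathbb R^q$ be nonempty. A rule is* faithful on $\Theta$ *if each $S(D)$ is contained in a layer $L(\theta(D),h(D))$ with $\theta(D)\in\Theta$, in such a way that, for all $\theta^\circ\in\Theta$ and $R>0$,*

$$\omega(\epsilon)=\sup\big\{h(D):\ \|f(x_t)\|\le R,\ |y_t-f(x_t)^T\theta^\circ|\le\epsilon\ \text{ for all }t\big\}\tag{2}$$

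*is finite for every $\epsilon>0$ and tends to zero with $\epsilon$. Here $\sup\emptyset=0$, and for a layer rule the layer is $S(D)$ itself. "Faithful" alone means faithful on $\mathbb R^q$.*

A layer rule with $h(D)\le K h^*(D)$ for some constant $K$ is faithful. By equivalence of norms, this includes every layer rule that minimizes a norm of the residual vector and then takes the smallest width containing the data.

### 2.2 Notation

For $k=1,\dots,N$, let

$$F_k(v)=\sum_{i=0}^{k-1}\binom Ni(1-v)^iv^{N-i}.$$

This is the $\mathrm{Beta}(N-k+1,k)$ distribution function, and (1) is $F_{q+1}$. Its moments are

$$\int_0^1v^{M-N}\,dF_k(v)=\binom{M-k}{N-k}\Big/\binom MN,\qquad M>N.\tag{3}$$

### 2.3 Some historical remarks on tolerance regions

In statistics, a universal rule is called a distribution-free tolerance region. Wilks [16] obtained such regions from order statistics. Tukey [17], and later Kemperman [18] among others, built multivariate ones by successively cutting the sample space at observations. These constructions leave great freedom in the shape of the region, so a uniqueness theorem has to constrain the shape.

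## 3 The Optimality and Uniqueness of Minimax Layers

We use the following facts from [1] (Proposition 1, Lemma 1 and its surrounding discussion, and Theorem 1). They also hold for $q=1$.

**Proposition 1 ([1]).** *(i) For almost every set $T$ of $M\ge q+1$ points, $L^*(T)$ is unique, and the set $B(T)$ of points of $T$ on its boundary has exactly $q+1$ elements. Moreover, $L^*(T')=L^*(T)$ whenever $B(T)\subseteq T'\subseteq T$.*

*(ii) Under Assumption 1, the reliability of $L^*(D)$ has distribution $F_{q+1}$.*

### 3.1 The best universal distribution

**Theorem 1.** *Every faithful universal rule satisfies*

$$\mathbb P^N\{\eta\le v\}\ge F_{q+1}(v),\qquad v\in[0,1].$$

*In particular, $\mathbb E[\eta]\le(N-q)/(N+1)$.*

The proof is in Appendix A.2. The minimax rule attains the bound, so it is optimal among these rules at all confidence levels simultaneously. In the numerical example of [1], with $N=250$ and $q=7$, no faithful universal rule has mean reliability above $243/251$.

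### 3.2 Uniqueness of the minimax layer

The next theorem is our main result.

**Theorem 2.** *For a faithful layer rule, the following are equivalent.*

*(a) The rule is consistent and universal.*

*(b) Its reliability has distribution $F_{q+1}$ for every $\mathbb P$ with a density.*

*(c) $S(D)=L^*(D)$ for Lebesgue-almost every $D$.*

Neither (a) nor (b) asks the width to be minimal, and faithfulness allows it to exceed the minimum by any fixed factor. Nevertheless, universality determines both the center and the width.

The proof, in Appendix A.3, runs as follows. Universality fixes the number of $N$-point subsets of a larger sample whose prediction contains all the other points. When the sample consists of tight clusters, this number is a polynomial in the cluster sizes. Evaluating that polynomial at the formal sizes $0$ and $-1$ identifies the observations on the boundary of the layer. It also gives a conservation law, which a layer other than the minimax layer would violate.

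### 3.3 Examples

*Least squares.* Let $N\ge q+2$. Moving the output of an observation that is strictly inside the minimax layer by a small amount changes the least squares estimate but not the minimax estimate. The two therefore differ on a set of positive measure. By Theorem 2, no choice of width makes a least squares layer faithful, consistent and universal at once.

The remaining examples show that the hypotheses are needed.

*Faithfulness.* The layer with $\theta=0$ and $h=\max_t|y_t|$ is consistent and has law $F_1$ by [16]. It is not faithful.

*Permutation invariance.* Suppose that one regressor is the constant $1$. Take the narrowest layer that contains $D$ and whose central graph passes through $z_1$. Its half-width is at most $2h^*(D)$. Given $z_1$, it is a minimax layer with $q-1$ regressors and $N-1$ observations. Its reliability is thus $\mathrm{Beta}(N-q,q)$ for every $\mathbb P$, which is better than (1).

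*Layer shape.* In the previous example, replace $z_1$ by the observation with the largest first input coordinate, and make $I(x)$ empty beyond that coordinate. This rule is permutation-invariant, faithful and consistent. Its reliability is a product of independent $\mathrm{Beta}(N,1)$ and $\mathrm{Beta}(N-q,q)$ variables, and so has law $F_{q+1}$.

*Consistency.* The minimax $\ell$-th layers of [1], with $\ell\ge2$, are faithful and have the universal law $F_{q+\ell}$.

### 3.4 A-posteriori selection of the regressor functions

Section 3.4 of [1] proposes computing minimax layers for several sets of regressors and keeping the narrowest. The selected layer is certified by a union bound, and removing the conservatism of that bound is left as future work. We show that it cannot be removed by an exact universal law.

Let $f$ be a basis of the span of all candidate regressors, still subject to Condition 1. The candidate models are then subspaces $V_1,\dots,V_J$ of $\mathbb R^q$. A *selection rule* is a layer rule that, for each $D$, picks an index $j(D)$ and returns a narrowest layer containing $D$ with parameter in $V_{j(D)}$.

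**Theorem 3.** *If no $V_j$ contains all the others, then no selection rule that is faithful on $V_1\cup\dots\cup V_J$ is universal.*

Keeping the narrowest layer is faithful on the union. So is comparing the widths after multiplying them by fixed positive penalty factors. The theorem applies, for instance, to the choice between polynomial and trigonometric regressors in [1].

### 3.5 Constraints on the parameters

Another way to control a model is to restrict $\theta$, for example to an $\ell_1$ ball.

**Theorem 4.** *Let $\Theta\ne\mathbb R^q$ be closed and have nonempty interior. No consistent layer rule that is faithful on $\Theta$ is universal.*

Theorems 3 and 4 are proved in Appendices A.4 and A.5.

## 4 Conclusions

Among deterministic, permutation-invariant and faithful rules, the minimax rule has the best universal reliability. Among those that also return a layer containing the data, it is the only universal one. A different fitting criterion can thus have an exact law only by giving up one of these properties. We have not classified the universal layers that leave observations out and are less reliable than the minimax layer. Our results also place no restriction on one-sided or asymptotic guarantees.

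## A Proofs

### A.1 Preliminary results

In this section the rule is universal. For $M>N$, put $K_M=\binom MN\mathbb E[\eta^{M-N}]$.

**Lemma 1.** *For almost every set of $M$ points, exactly $K_M$ of its $N$-point subsets $D$ have all the remaining points in $S(D)$.*

*Proof.* Let $\phi$ be the number of such subsets minus $K_M$. It is bounded and symmetric, and has mean zero under every $\mathbb P^M$. By homogeneity, $\int\phi\,g^{\otimes M}=0$ for every integrable $g\ge0$. Take $g=\sum_{j=1}^Mt_j\mathbf 1_{A_j}$, with $t_j\ge0$ and bounded boxes $A_j$. The coefficient of $t_1\cdots t_M$ gives $\int_{A_1\times\dots\times A_M}\phi=0$. Hence $\phi=0$ almost everywhere. □

#### A countable pool of observations

The *position* of $z=(x,y)$ is $(f_z,y_z)=(f(x),y)$. Membership in a layer depends only on position, so we also regard layers as sets of positions.

Draw an infinite i.i.d. standard Gaussian sample $\mathcal Z=\{Z_1,Z_2,\dots\}$ in $\mathbb R^{p+1}$, and let $\mathcal F$ be the support of the law of $f_{Z_1}$. The following properties hold almost surely. We fix any realization that has them.

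**(P1)** Lemma 1, Proposition 1(i), and consistency when it is assumed, hold for all subsets of $\mathcal Z$ of the relevant sizes. The positions are distinct and lie in $\mathcal F\times\mathbb R$. Every neighborhood of a point of $\mathcal F\times\mathbb R$ contains infinitely many of them.

**(P2)** Any $q$ of the vectors $f_z$ are linearly independent. No graph contains $q+1$ points of $\mathcal Z$, and no layer has $q+2$ of them on its boundary.

**(P3)** There is a dense set $\Delta\subset\mathbb R^q$ such that, for all $\delta\in\Delta$ and $z\in\mathcal Z$, infinitely many $z'\in\mathcal Z$ satisfy $|f_{z'}^T\delta|<|f_z^T\delta|$.

**(P4)** For a layer rule, each $z\in\mathcal Z$ has a sequence $z^1,z^2,\dots$ in $\mathcal Z$, with no point repeated infinitely often, whose positions converge to that of $z$ and for which

$$(\theta,h)(A\cup\{z^m\})\to(\theta,h)(A\cup\{z\})$$

for every set $A$ of $N-1$ points of $\mathcal Z\setminus\{z\}$.

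Property (P1) is immediate. In (P2), linear independence follows from Condition 1. Given the inputs and the signs of the residuals, each of the other two exceptional events confines the outputs to a proper subspace.

For (P3), note that $f_{Z_1}\ne\pm f_{Z_2}$ almost surely, because $q\ge2$. By Fubini's theorem, for almost every $\delta$ the event $|f_{Z_1}^T\delta|=|f_{Z_2}^T\delta|$ has probability zero, so $|f_{Z_1}^T\delta|$ has no atoms. Let $\Delta$ be a countable dense set of such $\delta$. A draw from an atomless law almost surely has positive mass strictly below it, which gives (P3).

For (P4), fix $t\le m$ and condition on the points $Z_j$ with $j\le m$, $j\ne t$. For $s\in\{t,m+1,m+2,\dots\}$, form the vector consisting of the position of $Z_s$ and the values $(\theta,h)(A\cup\{Z_s\})$, where $A$ ranges over the $(N-1)$-subsets of the conditioned points. These vectors are conditionally i.i.d. So, almost surely, one with $s>m$ is within $1/m$ of the one with $s=t$. Use that $Z_s$ as the $m$-th term of the sequence for $Z_t$.

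#### Clusters and patterns

A *site* is a point $\zeta=(f_\zeta,y_\zeta)\in\mathcal F\times\mathbb R$ together with a sequence $z_\zeta^1,z_\zeta^2,\dots$ in $\mathcal Z$, with no point repeated infinitely often, whose positions converge to $\zeta$. By (P1), any point of $\mathcal F\times\mathbb R$ can be made a site. The sites in use are given an arbitrary total order.

Fix a free ultrafilter on $\mathbb N$, and write $\lim_m$ for the limit along it. This limit exists for every sequence in $[-\infty,\infty]$, extends the ordinary limit, and commutes with continuous functions. For a *list* of sites $\zeta_1\le\dots\le\zeta_M$, with repetitions allowed, and a function $\Phi$ of $M$ observations, set

$$\operatorname{Lim}\Phi=\lim_{m_1}\cdots\lim_{m_M}\Phi(z_{\zeta_1}^{m_1},\dots,z_{\zeta_M}^{m_M}).$$

Deleting entries on which $\Phi$ does not depend leaves this value unchanged.

A statement holds *eventually* if its indicator has $\operatorname{Lim}$ equal to $1$. Either a statement or its negation holds eventually, and finitely many statements that hold eventually do so together. A statement holds eventually if it is true whenever each $m_j$ is large enough given its predecessors. In particular, the observations of a list are eventually distinct.

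A *pattern* is a family $n=(n_\zeta)$ of nonnegative integers with sum $N$. Its *support* is $\{\zeta:n_\zeta>0\}$. Its list contains $n_\zeta$ copies of each $\zeta$, and the observations of this list form a data-set $D$.

An extra copy of $\zeta$ can be inserted in the list in $n_\zeta+1$ *places*: before, between or after the existing copies. Call a place *rejected* if the extra observation is eventually not in $S(D)$. Let

$$a_\zeta(n)=\text{number of rejected places at }\zeta .$$

The pattern *covers* a finite set of sites $T$ if its support lies in $T$ and $a_\zeta(n)\le n_\zeta$ for all $\zeta\in T$. When $T$ is given, vectors are indexed by $T$, and $|a(n)|=\sum_{\zeta\in T}a_\zeta(n)$.

**Lemma 2.** *Suppose that $\eta$ is not almost surely zero. There is $k\in\{0,\dots,N\}$ such that $K_M=\binom{M-k}{N-k}$ for all $M>N$. For every nonempty finite set of sites $T$,*

$$\sum_{n\text{ covers }T}\ \prod_{\zeta\in T}\binom{M_\zeta-a_\zeta(n)}{n_\zeta-a_\zeta(n)}=\binom{\sum_{\zeta\in T}M_\zeta-k}{N-k}\tag{A.1}$$

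*as polynomials in the variables $M_\zeta$. Every covering pattern has $|a(n)|\ge k$. Call it* leading *if $|a(n)|=k$. Then $n\mapsto n-a(n)$ is a bijection from the leading patterns onto the nonnegative integer vectors on $T$ with sum $N-k$.*

*Proof.* Take a list with $M_\zeta>N$ copies of each $\zeta\in T$, and let $M=\sum M_\zeta$. Apply $\operatorname{Lim}$ to the count in Lemma 1. A choice of $N$ entries with pattern $n$ is counted exactly when no remaining entry occupies a rejected place.

At $\zeta$, the $M_\zeta-n_\zeta$ remaining entries must therefore be distributed among $n_\zeta+1-a_\zeta(n)$ places. This can be done in $\binom{M_\zeta-a_\zeta(n)}{n_\zeta-a_\zeta(n)}$ ways if $a_\zeta(n)\le n_\zeta$, and in no way otherwise. So the left side of (A.1) equals $K_M$.

When $T$ is a single site there is only one pattern, and it covers $T$ because $K_M>0$. Taking $k$ to be its number of rejected places gives the formula for $K_M$. Thus (A.1) holds for all integers $M_\zeta>N$, and hence identically.

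The term of $n$ has degree $N-|a(n)|$ and top monomial $\prod_\zeta M_\zeta^{c_\zeta}/c_\zeta!$, where $c=n-a(n)$. These monomials have positive coefficients, so those of highest degree cannot cancel. The right side has degree $N-k$, and its top part is the sum of these monomials over all $c$ with sum $N-k$. The last two claims follow. □

Now let the rule be faithful on a closed set $\Theta$. For a pattern $n$, define coordinatewise

$$(\theta(n),h(n))=\operatorname{Lim}\,(\theta(D),h(D)).$$

When these are finite, $\theta(n)\in\Theta$ and we write $L(n)=L(\theta(n),h(n))$. A set of sites is *spanning* if its vectors $f_\zeta$ span $\mathbb R^q$.

**Lemma 3.** *(i) If $n$ covers a spanning set $T$, then $L(n)$ is defined and contains $T$.*

*(ii) If the support of $n$ lies on the graph of some $\theta^\circ\in\Theta$, then $h(n)=0$.*

*(iii) For a layer rule with $L(n)$ defined, $a_\zeta(n)=0$ if $\zeta$ is strictly inside $L(n)$, and $a_\zeta(n)=n_\zeta+1$ if $\zeta$ is outside.*

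*Proof.* (i) The positions of the data are bounded, so $h(D)$ is bounded by (2). Insert one extra copy of each $\zeta\in T$ in a place that is not rejected. Eventually the extra observations are close to their sites and all belong to $L(\theta(D),h(D))$. Since $T$ is spanning, this bounds $\theta(D)$. Passing to the limit gives (i).

(ii) For a suitable $R$ in (2), we have $h(n)\le\omega(\epsilon)$ for every $\epsilon>0$.

(iii) A strict inequality between limits holds eventually, whichever place is used. □

**Lemma 4.** *In the setting of Lemmas 2 and 3, let $T$ be a finite spanning subset of $\mathcal F\times\mathbb R$ that does not lie on the graph of any $\theta\in\Theta$.*

*(i) If every proper subset of $T$ lies on the graph of some $\theta\in\Theta$, then $k\ge|T|$.*

*(ii) If the rule is a consistent layer rule, then $k\le|T|$.*

*Proof.* However the points of $T$ are made into sites, Lemma 3(i) shows that every covering pattern has $h(n)>0$.

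(i) By Lemma 3(ii), every covering pattern has support $T$. There are $\binom{N-1}{|T|-1}$ patterns with this support. By Lemma 2, there are $\binom{N-k+|T|-1}{|T|-1}\ge1$ leading patterns. Since $|T|\ge2$, comparing the two numbers gives $k\ge|T|$.

(ii) Choose the sequences so that the position of $z_\zeta^m$ is within $1/m^2$ of $(f_\zeta,y_\zeta+1/m)$. Let $n$ be a leading pattern. It suffices to show that $a_\zeta(n)\le1$ on its support.

Insert extra copies of $\zeta$ in all $n_\zeta+1$ places. Since $\theta(D)$ is eventually bounded, the residual of $z_\zeta^m$ with respect to $\theta(D)$ is

$$y_\zeta-f_\zeta^T\theta(D)+1/m+O(1/m^2).$$

Eventually the indices are large and each is at least twice the preceding one. The residuals at $\zeta$ then decrease along the list, and their total spread is less than $2h(D)$.

By consistency, the residuals of the data lie in $[-h(D),h(D)]$. Hence only the first and the last extra observations can be outside the layer. They cannot both be outside, since the spread would then exceed $2h(D)$. □

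### A.2 Proof of Theorem 1

The claim is trivial if $\eta=0$ almost surely. Otherwise, let $T$ consist of the positions of $q+1$ points of $\mathcal Z$. By (P2), Lemma 4(i) applies with $\Theta=\mathbb R^q$, so $k\ge q+1$.

By Lemma 2 and (3), $\eta$ has the moments of $F_k$. Moments determine a law on $[0,1]$, and $F_k\ge F_{q+1}$. □

### A.3 Proof of Theorem 2

Proposition 1 gives (c) ⇒ (a).

Assume (a). Consistency gives $h(D)>0$ almost everywhere, so $\eta>0$ almost surely under a Gaussian $\mathbb P$. Both parts of Lemma 4 apply to the set $T$ of Appendix A.2. Thus $k=q+1$, and (b) follows.

#### Main derivations

It remains to prove (b) ⇒ (c). Write $d=q+1$, so that $k=d$. Take as sites the positions of all points of $\mathcal Z$, with the sequences in (P4). We prove the following claim by induction on $r=d,\dots,N$.

**Claim.** *If the support $T$ of a pattern $n$ has $r$ sites, then $a(n)=\mathbf 1_{B(T)}$ on $T$ and $L(n)=L^*(T)$.*

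Assume the claim for all sizes from $d$ to $r-1$, which is no assumption when $r=d$. We shall also use the following consequence of (P2) and Lemma 3: a pattern that covers a set of at least $d$ sites has at least $d$ sites in its support.

**Step 1: the boundary sites are those of the minimax layer.** Let $|T|=r$, $B=B(T)$ and $E=T\setminus B$.

Consider a pattern with support $T'\subsetneq T$ and $|T'|\ge d$. Its layer is $L^*(T')$ by the induction hypothesis. By Proposition 1(i), this layer contains $T$ if and only if $B\subseteq T'$. By (P2), no site of $T\setminus T'$ is on its boundary. Lemma 3(iii) therefore shows that the covering patterns with support smaller than $T$ are exactly those whose support contains $B$. They all have $a(n)=\mathbf 1_B$.

Vandermonde's identity expands the right side of (A.1) as

$$\sum_{n\ge\mathbf 1_B}\ \prod_{\zeta\in T}\binom{M_\zeta-\mathbf 1_B(\zeta)}{n_\zeta-\mathbf 1_B(\zeta)},$$

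where the sum is over patterns supported in $T$. Cancel the terms with support smaller than $T$. Writing $\mathcal N$ for the set of patterns with support exactly $T$, we obtain

$$\sum_{\substack{n\in\mathcal N\\ n\text{ covers }T}}\ \prod_{\zeta\in T}\binom{M_\zeta-a_\zeta(n)}{n_\zeta-a_\zeta(n)}=\sum_{n\in\mathcal N}\ \prod_{\zeta\in T}\binom{M_\zeta-\mathbf 1_B(\zeta)}{n_\zeta-\mathbf 1_B(\zeta)}.\tag{A.2}$$

The right side has $|\mathcal N|$ distinct monomials of degree $N-d$. A term on the left supplies one such monomial if $|a(n)|=d$, and none otherwise. So every $n\in\mathcal N$ covers $T$ and has $|a(n)|=d$.

Now evaluate (A.2) at $M_\zeta=0$ on $B$ and $M_\zeta=-1$ on $E$. Since $\binom{-1}{c}=(-1)^c$, each term on the right equals $(-1)^{N-d}$. So does each term on the left with $a(n)=\mathbf 1_B$. If $a(n)\ne\mathbf 1_B$, then $a_\zeta(n)=0$ for some $\zeta\in B$, because $|a(n)|=|B|$. That term contains the factor $\binom0{n_\zeta}=0$.

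It follows that $a(n)=\mathbf 1_B$ for every $n\in\mathcal N$. By Lemma 3 and (P2), $B$ is on the boundary of $L(n)$ and $E$ is strictly inside. This holds for every set $T$ of $r$ sites.

**Step 2: a conservation law.** Keep $E$ fixed. Call a pattern $n'$ *tight* if $a_\zeta(n')\ge1$ at every site of its support outside $E$.

Let $U\supseteq E$ be any finite set of at least $d$ sites. Evaluate (A.1) for $U$ at $M_\zeta=-1$ on $E$ and $M_\zeta=0$ on $U\setminus E$. The right side is $\binom{-|E|-d}{N-d}$, which does not depend on $U$. A covering pattern that is not tight contributes zero.

If $n'$ is tight and covers $U$, the sites of its support outside $E$ are on the boundary of $L(n')$. By (P2), its support $T'$ satisfies $d\le|T'|\le|E|+d=r$. Step 1 or the induction hypothesis gives $a(n')=\mathbf 1_{B'}$, where $B'=B(T')$. In particular, $T'\subseteq E\cup B'$. Since $\binom{-2}{c}=(-1)^c(c+1)$, the contribution of $n'$ is

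$$(-1)^{N-d}\,w(n'),\qquad w(n')=\prod_{\zeta\in E\cap B'}n'_\zeta\ \ge1.$$

The weight $w(n')$ does not depend on $U$. We conclude that

$$W(U)=\sum_{\substack{n'\text{ tight}\\ n'\text{ covers }U}}w(n')\quad\text{has the same value for all such }U.\tag{A.3}$$

**Step 3: the layer is minimax.** Let $n$ have support $T$, and write $L(n)=L(\theta,h)$. Suppose that $L(n)\ne L^*(T)$. By uniqueness, $h>h^*(T)$. We construct a set $U$ with $W(U\cup B)>W(U)$.

For $b\in B$, let $\sigma_b$ be the sign of $y_b-f_b^T\theta$. If $\theta^*$ is the parameter of $L^*(T)$, then

$$\sigma_bf_b^T(\theta^*-\theta)\ge h-h^*(T)>0.$$

So some $\delta\in\Delta$ has $\sigma_bf_b^T\delta>0$ for all $b\in B$. By (P3) and (P2), there are linearly independent $g_1,\dots,g_q\in\mathcal F$ and a number $\gamma$ with

$$\max_i|g_i^T\delta|<\gamma<\min_{b\in B}\sigma_bf_b^T\delta.\tag{A.4}$$

Put $\theta_1=\theta+\tau\delta$ and $h_1=h-\tau\gamma$. By the second inequality in (A.4), we can fix $\tau>0$ so small that $h_1>0$ and all of $T$ is strictly inside $L(\theta_1,h_1)$. By the first inequality, the $q$ pairs of points

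$$(g_i,\ g_i^T\theta_1\pm h_1),\qquad i=1,\dots,q,\tag{A.5}$$

are strictly inside $L(\theta,h)$.

Let $G$ consist of $2q$ sites, one within $\epsilon$ of each point in (A.5), and set $U=E\cup G$. For small $\epsilon$, the set $G$ is disjoint from $T$ and strictly inside $L(n)$. Hence $n$ is tight and covers $U\cup B$. It does not cover $U$, because its support contains $B$.

Now let $n'$ be any tight pattern covering $U$, with layer $L(\theta',h')$ and with $T'$, $B'$ as in Step 2. Faithfulness bounds $h'$ uniformly in $n'$ and in small $\epsilon$. As the layer contains $G$, the same is true of $\theta'$, and

$$h_1+|g_i^T(\theta'-\theta_1)|\le h'+O(\epsilon),\qquad i=1,\dots,q.\tag{A.6}$$

We also have $h'\le h_1+O(\epsilon)$, as the following two cases show.

* If $B'$ meets $E$, then $|T'|<r$. By the induction hypothesis, $h'=h^*(T')$. This is at most $h_1+O(\epsilon)$, because $U\subseteq L(\theta_1,h_1+O(\epsilon))$.
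* Otherwise $B'\subseteq G$. Since $|B'|=q+1$, it contains both sites of one of the $q$ pairs. Their residuals both have modulus $h'$ and differ by $2h_1+O(\epsilon)>0$. Thus $h'=h_1+O(\epsilon)$.

Together with (A.6), this gives $(\theta',h')=(\theta_1,h_1)+O(\epsilon)$, uniformly in $n'$. For small $\epsilon$, therefore, $B$ is strictly inside $L(n')$, and $n'$ covers $U\cup B$.

Every pattern counted in $W(U)$ is thus counted in $W(U\cup B)$, and the latter also counts $n$. This contradicts (A.3) and completes the induction.

**Step 4: return to the data-sets.** Let $D$ consist of $N$ distinct points of $\mathcal Z$, and let $n$ have one copy of each corresponding site. The claim gives $L(n)=L^*(D)$.

On the other hand, evaluate the limits defining $L(n)$ from the innermost outward. By (P4), each one replaces an approximating observation by the point of $D$ that it approximates. The distinctness required in (P4) holds eventually at each stage. Hence $L(n)=S(D)$.

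So $S(D)=L^*(D)$ for $D=(Z_1,\dots,Z_N)$, for almost every realization of the pool. The Gaussian density is everywhere positive, and (c) follows. □

### A.4 Proof of Theorem 3

Suppose that the rule is universal. It is consistent, so $\eta$ is not almost surely zero and Lemma 2 applies. Let $\Theta=\bigcup_jV_j$, let $V_1$ have the largest dimension $s$, and choose $\theta^{(2)}\in\Theta\setminus V_1$.

Put $g_i=f_{Z_i}$. By Condition 1, almost surely no nonzero vector of any $V_j$ is orthogonal to all of $g_1,\dots,g_s$. We take a pool with this additional property. There is then $\theta^{(1)}\in V_1$ with $g_i^T\theta^{(1)}=g_i^T\theta^{(2)}$ for $i\le s$.

For $\epsilon>0$ and $\nu=1,2$, define the sets of sites

$$G=\{(g_i,\ g_i^T\theta^{(1)}\pm\epsilon):i\le s\},\qquad E_\nu=\{(g_i,\ g_i^T\theta^{(\nu)}):s<i\le q\}.$$

Fix a nonnegative integer vector $c$ supported in $G$, with sum $N-k$. Let $n^\nu$ be the leading pattern for $G\cup E_\nu$ with $n^\nu-a(n^\nu)=c$.

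As $\epsilon\to0$, faithfulness gives $h(n^\nu)\to0$, and Lemma 3(i) then gives $\theta(n^\nu)\to\theta^{(\nu)}$. Along the list of $n^\nu$, the selected index is eventually equal to some $j$, and $\theta(n^\nu)\in V_j$. There are finitely many subspaces, so for small $\epsilon$ this $V_j$ contains $\theta^{(\nu)}$.

The rule returns a narrowest layer with parameter in $V_j$, so $h(n^\nu)\le\epsilon$. Since $L(n^\nu)$ contains $G$,

$$\epsilon+|g_i^T(\theta(n^\nu)-\theta^{(\nu)})|\le h(n^\nu),\qquad i\le s.$$

Hence $h(n^\nu)=\epsilon$ and $\theta(n^\nu)=\theta^{(\nu)}$.

The sites of $E_\nu$ are strictly inside this layer, so $n^\nu=c+a(n^\nu)$ is supported in $G$. Both $n^1$ and $n^2$ are therefore leading patterns for $G$ with the same vector $c$. Lemma 2 gives $n^1=n^2$. Then $\theta^{(1)}=\theta^{(2)}$, which contradicts $\theta^{(2)}\notin V_1$. □

### A.5 Proof of Theorem 4

Suppose that the rule is universal. As above, Lemma 2 applies. Put $g_i=f_{Z_i}$.

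Choose $\theta^{(0)}\notin\Theta$. The $q$ points $(g_i,g_i^T\theta^{(0)})$, $i\le q$, lie on no graph other than that of $\theta^{(0)}$. Lemma 4(ii) gives $k\le q$.

Next, let $\theta^{(1)}$ be interior to $\Theta$. Consider the points $(g_i,g_i^T\theta^{(1)})$, $i\le q$, together with $(g_{q+1},g_{q+1}^T\theta^{(1)}+\epsilon)$. No graph contains them all. For small $\epsilon>0$, any $q$ of them lie on the graph of a parameter close to $\theta^{(1)}$, and hence in $\Theta$. Lemma 4(i) gives $k\ge q+1$, a contradiction. □
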